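# Separation in Type III Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain graphs (CGs) have four classical interpretations as independence models. Three of them come with a separation criterion, which tells in polynomial time whether an independence follows from the graph. No criterion has been available for the remaining one, Drton's type III. We settle whether an efficient one exists for positive distributions. The type III property can be written in two forms: a set of nodes may be conditioned on its neighbours, as in Drton's definition, or on all the rest of its block. For the block form, we give a linear-time criterion and prove that it is sound and complete. Almost every Gaussian distribution in the model is faithful to it, and so is some positive discrete distribution. We then determine the CGs on which the two forms agree. Finally, we prove that deciding what the neighbour form implies is NP-hard for positive discrete distributions, even if the CG has a single arrow, and coNP-hard for Gaussian and for positive binary distributions. Thus, that form has no polynomial-time criterion unless P = NP.

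## 1. Introduction

A chain graph (CG) groups random variables into ordered blocks, with lines inside the blocks and arrows between them. A missing line can be read in two ways, and so can a missing arrow. This gives the four interpretations classified by Drton (2009). Type I is the LWF interpretation (Lauritzen and Wermuth, 1989; Frydenberg, 1990), type II is the AMP interpretation (Andersson et al., 2001), and type IV is the multivariate regression interpretation (Cox and Wermuth, 1993). Our subject is type III, which reads arrows as type I does and lines as type IV does.

Each interpretation is defined by a list of independencies. To reason with the graph, or to learn it from independence tests, one needs to know all the independencies that the list implies. A sound and complete separation criterion provides them. To our knowledge, none has been given for type III.

We show that the existence of an efficient criterion depends on a detail of the definition. When Drton states what the missing arrows into a set of nodes mean, he conditions on the neighbours of the set. One can instead condition on all the other nodes of the block. We call these the *neighbour form* and the *block form*. For positive distributions the choice makes no difference in type I. In type III it does:

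- The block form has a sound and complete criterion that runs in linear time (Corollary 1). Its Markov equivalence can be tested in polynomial time (Corollary 2).
- The two forms agree exactly on the CGs that avoid a certain four-node configuration (Theorem 4). On those CGs, the criterion is sound and complete for Drton's definition as written.
- On general CGs, the neighbour form has no polynomial-time criterion unless P = NP (Corollary 3).

The closest earlier results concern the other three types. Studený and Bouckaert (1998) give a criterion for type I together with faithful discrete distributions, and Peña (2011) proves that almost all Gaussian distributions of that type are faithful. Levitz et al. (2001) give a complete criterion for type II. Type IV is covered by m-separation (Richardson and Spirtes, 2002). These results do not carry over directly. In a Gaussian type III model, the covariance matrix of the errors is also a factor of the regression coefficients, so contributions of different routes can cancel for all parameter values.

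Lauritzen and Sadeghi (2018) unify types I, II and IV, and many other graphs, under one criterion. They name type III as an exception and remark that it has unfortunate properties. Drton (2009) shows that its discrete models can be non-smooth. Our hardness results give a precise reason why the neighbour form cannot be added to a framework with efficient separation. They also show that the difficulty lies in the conditioning on neighbours, since the block form does not share it.

Section 2 fixes notation and defines the two forms. Section 3 introduces the criterion. Sections 4 and 5 prove it sound and complete for the block form. Section 6 compares the two forms, and Section 7 proves the hardness results. Section 8 lists what remains open.

## 2. Preliminaries

Graphs are simple, have a finite node set $V$, and may contain lines $u-v$ and arrows $u\to v$. We write $AB$ for $A\cup B$ and $v$ for $\{v\}$. A set is *connected* if any two of its nodes are joined by a path of lines inside it. A *component* is a maximal connected set. A graph is a CG if its components can be ordered so that every arrow points from an earlier component to a later one. We fix such an order, and let $pre(\tau)$ be the union of the components before $\tau$.

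For $S\subseteq V$, let $pa(S)$ be the set of nodes with an arrow into $S$. Let $nb(S)$ be the set of nodes outside $S$ that are joined to $S$ by a line, and let $Nb(S)=S\cup nb(S)$. The children of $p$ are denoted $ch(p)$. Two sets are *apart* if they are disjoint and no line joins them. For a component $\tau$, let $Pa(\tau)$ be the union of the components that meet $pa(\tau)$. Let $Nd(\tau)$ be the union of the other components that cannot be reached from $\tau$ by following lines and arrows forwards.

A *graphoid* is a set of statements $A\perp B\mid Z$, over disjoint subsets of $V$, that contains those with $A$ empty, is symmetric in $A$ and $B$, and obeys the following rules.

- Decomposition and weak union: $A\perp BC\mid Z$ implies $A\perp B\mid Z$ and $A\perp B\mid CZ$.
- Contraction: $A\perp B\mid Z$ and $A\perp C\mid BZ$ imply $A\perp BC\mid Z$.
- Intersection: $A\perp B\mid CZ$ and $A\perp C\mid BZ$ imply $A\perp BC\mid Z$.

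We use decomposition and weak union without mention. A distribution is *positive* if it has a strictly positive density with respect to a product measure. Its independencies then form a graphoid. *Discrete* variables have finitely many values, with no bound on their number.

We need the following theorem of Pearl and Paz (see Lauritzen, 1996, Theorem 3.7). Suppose that a graphoid contains $i\perp j\mid T\setminus ij$ for all non-adjacent nodes $i,j$ of an undirected graph on $T$. Then it contains $A\perp B\mid Z$ for all disjoint $A,B,Z\subseteq T$ such that every path from $A$ to $B$ meets $Z$.

Consider these statements, for all components $\tau$ of a CG $G$ and all $\sigma\subseteq\tau$:

$$
\begin{aligned}
&\text{(C1)} && \tau\perp Nd(\tau)\setminus Pa(\tau)\mid Pa(\tau),\\
&\text{(C2)} && \sigma\perp \tau\setminus Nb(\sigma)\mid Pa(\tau),\\
&\text{(C3)} && \sigma\perp Pa(\tau)\setminus pa(\sigma)\mid pa(\sigma)\cup nb(\sigma),\\
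&\text{(C3}'\text{)} && \sigma\perp Pa(\tau)\setminus pa(\sigma)\mid pa(\sigma)\cup(\tau\setminus\sigma).
\end{aligned}
$$

The **neighbour form** consists of (C1), (C2) and (C3). It is the type III property of Drton (2009, Definition 2). The **block form** consists of (C1), (C2) and (C3′). For a distribution with a density, (C1) is equivalent to the factorization $f=\prod_\tau f(x_\tau\mid x_{Pa(\tau)})$. Type I adds $nb(\sigma)$ to the conditioning set in (C2), and then (C3) and (C3′) are equivalent by contraction and intersection.

The block form has a natural Gaussian model. Let $\Theta(G)$ be the set of pairs of $V\times V$ matrices $(\Lambda,\Gamma)$ such that $\Lambda$ is positive definite, $\Lambda_{uv}=0$ unless $u=v$ or $u-v$, and $\Gamma_{vp}=0$ unless $p\to v$. It is an open set in the free entries. Each pair defines a regular Gaussian vector by

$$X=\Lambda\Gamma X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Lambda).\tag{1}$$

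Given $X_{pre(\tau)}$, the vector $X_\tau$ has covariance $\Lambda_{\tau\tau}$ and density proportional to

$$\exp\left(-\tfrac12x_\tau^\top\Lambda_{\tau\tau}^{-1}x_\tau+x_\tau^\top(\Gamma x)_\tau\right).$$

Hence $X$ satisfies the block form. Conversely, every centred regular Gaussian vector that satisfies the block form arises in this way: (C2) gives the zeros of $\Lambda$, and (C1) and (C3′) give those of $\Gamma$.

## 3. Separation in Type III CGs

A *route* is a sequence of nodes in which consecutive nodes are adjacent. Nodes may repeat, and a single node is a trivial route. As in Studený (1998), a *section* is a maximal subroute $v_0-\cdots-v_k$ made of lines, where $k\ge0$. It is a *collider section* if it appears as $\to v_0-\cdots-v_k\leftarrow$. We call a collider section *short* if $k\le1$.

A route is **$Z$-open** if

- each short collider section contains a node of $Z$, and
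- each of the other sections has $v_0,v_k\notin Z$ and $v_1,\dots,v_{k-1}\in Z$.

For disjoint $A,B,Z$, we write $A\perp_GB\mid Z$ if no $Z$-open route joins $A$ to $B$. Let $I(G)$ be the set of these *separations*.

Without lines, this is d-separation. Without arrows, it is separation in covariance graphs (Kauermann, 1996). For an example with both, take $p\to u-v-w\leftarrow q$. Here $p$ and $q$ fail to be separated only for $Z=v$. In type I they fail to be separated for every nonempty $Z\subseteq uvw$, in type II only for $Z=uw$, and in type IV only for $Z=uvw$.

Openness can be checked while walking along a route. Besides the current node, one only has to remember whether the current section was entered through an arrowhead, whether its first node is in $Z$, and whether it has zero, one or more lines so far. A breadth-first search over these states decides $A\perp_GB\mid Z$ in time linear in the size of $G$.

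The reverse of an open route is open. We will also use a *joining rule*. Suppose that one open route ends at $t$ and another starts at $t$. If one of them is trivial, or its edge at $t$ is an arrow pointing away from $t$, then their concatenation is open. Indeed, the section at the junction is then an end section of the other route, and it is still not a collider section.

The criterion has a counterpart in the style of moralization. Call $T\subseteq V$ *closed* if $pa(Nb(T))\subseteq T$, and let $cl(S)$ be the smallest closed superset of $S$. A *district* of $T$ is a maximal connected subset of $T$. For closed $T$, build an undirected graph $T^a$ as follows.

1. Start with the empty graph on $T$.
2. For each district $D$, join every two nodes of $D\cup pa(nb(D))$.
3. For each arrow $p\to v$ with $v\in T$, join $p$ to $v$ and to every other node of $pa(Nb(v))$.

## 4. Separation Is Sound

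We pass from routes to $T^a$, and from $T^a$ to independencies.

**Lemma 1.** *Let $A\perp_GB\mid Z$ and $T=cl(ABZ)$. Then every path from $A$ to $B$ in $T^a$ meets $Z$.*

*Proof.* First, we show that each $t\in T\setminus Z$ has one of the following:

(i) an open route from $t$ to $t$ whose first and last edges are arrows pointing away from $t$;

(ii) an open route from $t$ to $AB$ that is trivial or starts with an arrow pointing away from $t$.

We use induction from the last component to the first. If $t\in AB$, then (ii) holds. Otherwise, by the minimality of $T$, there are $t'\in T$ and $u\in Nb(t')$ with $t\to u$. If $u\in Z$, then $t\to u\leftarrow t$ gives (i). If $u\notin Z$ and $t'\in Z$, then $t\to u-t'-u\leftarrow t$ gives (i). In the remaining case, the route $t\to t'$ or $t\to u-t'$ is open. Follow it by the route that the induction provides for $t'$ and, if that route is of kind (i), return to $t$ the same way. The result is open by the joining rule.

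Second, let $R$ be the set of nodes of $T\setminus Z$ that are joined to $A$ by an open route. Then $A\subseteq R$ and $B\cap R=\emptyset$. We claim that if an open route $\rho$ leads from $t\in R$ to $t'\in T\setminus Z$, then $t'\in R$. If $t$ has a route of kind (i), insert it between the route from $A$ to $t$ and $\rho$. If $t$ has a route of kind (ii), it cannot end in $B$, since the joining rule would then connect $A$ to $B$. So it ends in $A$, and its reverse followed by $\rho$ is open. This proves the claim.

It now suffices to show that any $i,j\in T\setminus Z$ adjacent in $T^a$ are joined by a succession of open routes with ends in $T\setminus Z$.

Suppose that the edge comes from line 2. Then some route from $i$ to $j$ consists of a path in $D$, preceded by $i\to u\,-$ if $i\notin D$ and followed by $-\,w\leftarrow j$ if $j\notin D$, where $u,w\in nb(D)$. The nodes of $nb(D)$ are outside $T$, and so outside $Z$. Cut the route at each node of $D\setminus Z$. Every piece is open. In particular, a collider section survives only if no cut is made, and then it has at least two lines.

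Suppose that the edge comes from line 3. Up to exchanging $i$ and $j$, there is a route $i\to j$, or $i\to v\leftarrow j$, or $i\to v-w\leftarrow j$, with $v\in T$. The first is open. The other two are open if their collider section meets $Z$. If it does not, cutting at $v$ gives two open routes. ∎

For a component $\tau$, write $P=pre(\tau)$. Since $Pa(\tau)\subseteq P\subseteq Nd(\tau)$, contraction with (C1) turns (C2) and (C3′) into

$$S\perp S'\mid P\quad\text{for all }S,S'\subseteq\tau\text{ that are apart},\tag{2}$$

$$\sigma\perp P\setminus pa(\sigma)\mid pa(\sigma)\cup(\tau\setminus\sigma)\quad\text{for all }\sigma\subseteq\tau.\tag{3}$$

**Lemma 2.** *Let a graphoid contain (2) and (3) for every component. If $T$ is closed and $i,j$ are non-adjacent in $T^a$, then the graphoid contains $i\perp j\mid T\setminus ij$.*

*Proof.* For $S\subseteq\tau$, let $E(S)=P\cup(\tau\setminus Nb(S))$. Apply intersection to (2) with $S'=\tau\setminus Nb(S)$ and (3) with $\sigma=Nb(S)$. This gives

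$$S\perp E(S)\setminus pa(Nb(S))\mid pa(Nb(S)).\tag{4}$$

Add the districts of $T$ one at a time, respecting the order of the components. Let $T'$ be the union of those already added, and let $D\subseteq\tau$ be the next one. Assume that $i\perp j\mid T'\setminus ij$ for all $i,j\in T'$ that are non-adjacent in $T^a$. We prove the same for $T'D$. Note that

$$pa(Nb(D))\subseteq T'\subseteq E(D).$$

Take $p\in T'\setminus pa(nb(D))$ and let $C=ch(p)\cap D$. We claim that

$$D\setminus C\perp p\mid C\cup(T'\setminus p).\tag{5}$$

If $C=\emptyset$, then $p\notin pa(Nb(D))$, and (5) follows from (4). Otherwise $p\in P$, and $\sigma=Nb(D)\setminus C$ contains no child of $p$. Then (3) and (4) give, respectively,

$$D\setminus C\perp p\mid C\cup(E(D)\setminus p)\qquad\text{and}\qquad D\setminus C\perp E(D)\setminus T'\mid CT'.$$

Intersection yields (5).

Now take two nodes of $T'D$ that are non-adjacent in $T^a$. By line 2, one of them, say $p$, is in $T'\setminus pa(nb(D))$. Call the other $q$.

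If $q\in D$, then $q\notin C$ by line 3, and (5) gives $p\perp q\mid T'D\setminus pq$.

If $q\in T'$, then $q\notin pa(Nb(C))$ by line 3. Since $T'\subseteq E(C)$, statement (4) gives $q\perp C\mid T'\setminus q$. Contraction with the induction hypothesis gives $q\perp pC\mid T'\setminus pq$, and so $p\perp q\mid C\cup(T'\setminus pq)$. Contraction with (5) then gives $p\perp q\mid T'D\setminus pq$. ∎

**Theorem 1.** *A graphoid that contains the block form of $G$, or merely (2) and (3), contains $I(G)$.*

*Proof.* Combine Lemmas 1 and 2 with the theorem of Pearl and Paz. ∎

## 5. Separation Is Complete

Call a distribution *faithful* to $G$ if its set of independencies is $I(G)$. We begin with Gaussian distributions. The proof treats the errors as variables in their own right, determined by $X$, a device that Peña (2013) uses for AMP CGs. It expands a covariance over routes, in the manner of the trek rule (see Sullivant et al., 2010). We expand in $\Gamma$ only, and then find a monomial that cannot cancel.

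**Theorem 2.** *For Lebesgue almost all $(\Lambda,\Gamma)\in\Theta(G)$, the distribution (1) is faithful to $G$.*

*Proof.* By Theorem 1, every separation holds. Suppose that a $Z$-open route joins distinct nodes $a$ and $b$. The covariance $\operatorname{cov}(X_a,X_b\mid X_Z)$ is a rational function on $\Theta(G)$, and there are finitely many triples $(a,b,Z)$. So it suffices to show that this function is not identically zero.

*Step 1: A linear system.* Define

$$x=\operatorname{cov}(X,X_b\mid X_Z),\qquad e=\operatorname{cov}(\epsilon,X_b\mid X_Z)=x-\Lambda\Gamma x,$$

$$M=\Lambda_{VZ}\Lambda_{ZZ}^{-1}\Lambda_{ZV},\qquad N=\Lambda-M.$$

Both $M$ and $N$ are positive semidefinite and block diagonal over the components. Let $U=V\setminus Z$. The rows and columns of $N$ indexed by $Z$ vanish, and $N_{UU}$ is the inverse of $(\Lambda^{-1})_{UU}$. Since $x_Z=0$, we have $N\Lambda^{-1}x=x$.

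The precision matrix of $X$ is $K=(I-\Lambda\Gamma)^\top\Lambda^{-1}(I-\Lambda\Gamma)$. The vector

$$Kx=\Lambda^{-1}x-\Gamma x-\Gamma^\top e$$

agrees on $U$ with the unit vector $1_b$. Multiplying by $N$ gives $x=N(1_b+\Gamma^\top e)+N\Gamma x$. Therefore

$$
\binom{x}{e}=W\left[\binom{1_b}{0}+\begin{pmatrix}0&\Gamma^\top\\ \Gamma&0\end{pmatrix}\binom{x}{e}\right],
\qquad W=\begin{pmatrix}N&N\\N&-M\end{pmatrix}.\tag{6}
$$

Index the first $|V|$ coordinates by *tail ports* $v^t$ and the others by *head ports* $v^h$. Call two ports *linked* if their entry in the symmetric matrix $W$ is nonzero. We record two facts.

(a) Linked ports belong to the same component.

(b) If two ports of the same kind are linked, then each is linked to itself. This holds because $N$ and $M$ are positive semidefinite.

*Step 2: Links are open sections.* Fix $\Lambda=I-\delta L$, where $L$ is the adjacency matrix of the lines and $0<\delta<1/|V|$. If $u$ or $w$ is in $Z$, then $N_{uw}=0$ and $M_{uw}=\Lambda_{uw}$. If $u,w\notin Z$, then

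$$M_{uw}=\sum_{k\ge0}\delta^{k+2}L_{uZ}(L_{ZZ})^kL_{Zw}.$$

This sum has nonnegative terms. It is positive exactly when some route of two or more lines from $u$ to $w$ has all its inner nodes in $Z$. Still for $u,w\notin Z$, we have $N_{uu}>0$, and $N_{uw}=-\delta L_{uw}-M_{uw}$ if $u\ne w$.

It follows that $u^h$ and $w^h$ are linked exactly when some route of lines from $u$ to $w$ qualifies as a collider section of an open route. Any other two ports of $u$ and $w$ are linked exactly when some such route qualifies as a non-collider section.

An arrow $p\to v$ gives two *steps*: a down step from $p^t$ to $v^h$, and an up step from $v^h$ to $p^t$. A *trace* is a possibly empty sequence of steps that leads from $a^t$ to $b^t$ through links. That is, $a^t$ is linked to the start of the first step, the end of each step to the start of the next, and the end of the last step to $b^t$. The empty sequence is a trace if $a^t$ and $b^t$ are linked. The arrows of our open route form a trace, so traces exist.

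For small $\Gamma$, iterating (6) expresses $x_a$ as an absolutely convergent sum over traces. Each trace contributes a nonzero product of entries of $W$, times the monomial in $\Gamma$ given by its arrows.

*Step 3: One monomial comes from a single trace.* Give the arrows positive costs that are linearly independent over $\mathbb Q$, and let the cost of a sequence of steps be the sum of its arrow costs. Sequences of equal cost then use each arrow equally often. A cheapest trace exists. We show that it is unique, so that its monomial has a nonzero coefficient in $x_a$.

Suppose that $s$ and $s'$ are distinct cheapest traces. They have the same length. Let $i$ be the first index with $s_i\ne s'_i$. By (a), these two steps start in the same component $\tau$.

A *probe* for a step $r$ is a sequence of consecutively linked steps that begins with $r$, is all down or all up, and ends at a port linked to itself. Let $c(r)$ be the least cost of a probe for $r$.

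From index $i$ onwards, $s$ and $s'$ use the same arrows. So some $s_j$ with $j\ge i$ uses the arrow of $s'_i$. If $s_j=s'_i$, then $j>i$, and deleting $s_i,\dots,s_{j-1}$ gives a cheaper trace. Hence $s_j$ is the reverse of $s'_i$.

The segment $s_i,\dots,s_j$ thus starts and ends in $\tau$. By (a) and the order of the components, it contains both down and up steps. Consider its first and last maximal runs of steps in one direction, which are disjoint. By (b), the first run is a probe for $s_i$, and the reverse of the last run is a probe for $s'_i$. So the segment costs at least $c(s_i)+c(s'_i)$.

On the other hand, we can replace the segment by a cheapest probe for $s'_i$ followed by the reverse of that probe. The replacement begins with $s'_i$ and ends with $s_j$, so the result is a trace. Since $s$ is cheapest, the segment costs at most $2c(s'_i)$.

Therefore $c(s_i)\le c(s'_i)$, and by symmetry equality holds. Cheapest probes for $s_i$ and for $s'_i$ consequently use the same arrows. But a probe that starts in $\tau$ never returns to $\tau$, so only its first arrow has an end in $\tau$. Thus $s_i$ and $s'_i$ use the same arrow. Both start in $\tau$, so they are equal, a contradiction. ∎

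Theorem 2 shows in particular that the statements of the block form are separations. Hence every faithful distribution satisfies the block form.

**Theorem 3.** *Some positive discrete distribution is faithful to $G$.*

*Proof.* Let $a=v_0,\dots,v_n=b$ be a $Z$-open route with $a\neq b$. We construct a positive discrete distribution that satisfies $I(G)$ and violates $a\perp b\mid Z$.

Let $H$ be the path on the positions $0,\dots,n$ whose edges have the same kinds and directions as those of the route. It is a CG whose components are the sections. Give each position a variable $Y_i\in\{-1,1\}$, and put $g(S)=1+\frac12\prod_{i\in S}y_i$. Let the law of a section $\sigma$ given its parents be proportional to the following.

- If $\sigma$ is one position $v$ with two parents $p,q$, take $g(pvq)$.
- Otherwise, take the product of $g(pv)$ over the arrows $p\to v$ into $\sigma$, multiplied by $g(\sigma)$ if $|\sigma|\ge2$.

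The normalizing factor is constant, except for a section $p\to u-w\leftarrow q$, where it is $4(1+\frac18y_py_q)$.

The product of these laws is positive, and it satisfies (C1) and (C3′) for $H$ by its form. For (C2), two nonempty subsets of a section that are apart must omit an inner position of it. Summing out that position removes $g(\sigma)$ and leaves the other positions independent given the parents. By Theorem 1, $Y$ satisfies $I(H)$.

Set $y_i=1$ whenever $v_i\in Z$, and sum out the other positions in short collider sections. What remains is proportional to a product with one $2\times2$ matrix for each two consecutive remaining positions. Each matrix is $1+\frac12yy'$, except across a section $p\to u-w\leftarrow q$. There, at least one of $u,w$ is fixed, so the matrix is $\alpha(y)\beta(y')/(1+\frac18yy')$ with $\alpha,\beta>0$. All these matrices are nonsingular, and so is their matrix product. Hence $Y_0$ and $Y_n$ are dependent given the positions with $v_i\in Z$.

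Let $X_v$ consist of all $Y_i$ with $v_i=v$, together with an independent fair bit. Then $X$ is positive and violates $a\perp b\mid Z$. For any $Z'\subseteq V$, the map $i\mapsto v_i$ sends routes of $H$ that are open given the preimage of $Z'$ to $Z'$-open routes of $G$. So the preimage of a separation in $G$ is a separation in $H$, and $X$ satisfies $I(G)$.

Finally, take one such vector for each non-separated triple $(a,b,Z)$, all independent, and concatenate their entries at each node, as in Geiger and Pearl (1993). An independence holds for the result exactly when it holds for every factor. ∎

We have reached our first main result.

**Corollary 1.** *For a CG $G$ and disjoint $A,B,Z$, the following are equivalent, and can be decided in linear time.*

1. *$A\perp_GB\mid Z$.*
2. *Every path from $A$ to $B$ in $cl(ABZ)^a$ meets $Z$.*
3. *$A\perp B\mid Z$ follows from the block form by the graphoid rules.*
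4. *$A\perp B\mid Z$ holds in every regular Gaussian distribution that satisfies the block form.*
5. *$A\perp B\mid Z$ holds in every positive discrete distribution that satisfies the block form.*

*Proof.* Lemma 1 gives 1 ⇒ 2. Lemma 2 and the theorem of Pearl and Paz give 2 ⇒ 3. Statement 3 implies 4 and 5, and these imply 1 by Theorems 2 and 3. The running time was shown in Section 3. ∎

**Corollary 2.** *For CGs $G$ and $H$ on $V$, the inclusion $I(G)\subseteq I(H)$ can be decided with at most $\binom{|V|}{2}$ separation tests in $H$.*

*Proof.* Let $u,v$ be non-adjacent in $G$, with $v\in\tau$ and $u\in\tau\cup P$, where $P=pre(\tau)$. Test $u\perp_Hv\mid P$ if $u\in\tau$, and $u\perp_Hv\mid(\tau\cup P)\setminus uv$ otherwise. These statements follow from (2) and (3), so they belong to $I(G)$.

Conversely, suppose that all the tests succeed. The definition of separation in $H$ is pairwise, so the tests of the first kind give (2). By Theorem 2, $I(H)$ is a graphoid, so those of the second kind give (3) by intersection. Theorem 1 now gives $I(G)\subseteq I(H)$. ∎

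## 6. From the Block Form to the Neighbour Form

An *obstruction* in a CG is a path $p\to u-x-v$ in which $v$ is adjacent to neither $p$ nor $u$.

**Theorem 4.** *The two forms are satisfied by the same positive distributions if and only if $G$ has no obstruction. In that case, Corollary 1 also holds for the neighbour form.*

*Proof.* For a component $\tau$ and $p\in Pa(\tau)$, let $Q=Pa(\tau)\setminus p$, $C=ch(p)\cap\tau$ and $R=\tau\setminus C$. In a graphoid, intersection shows that (C3) is equivalent to

$$\sigma\perp p\mid Q\cup nb(\sigma)\quad\text{for all }\tau,\ p\text{ and }\sigma\subseteq R.\tag{7}$$

Likewise, (C3′) is equivalent to

$$R\perp p\mid QC\quad\text{for all }\tau\text{ and }p.\tag{8}$$

Suppose that there is no obstruction. Then, for every $\sigma\subseteq R$, the set $C'=C\setminus Nb(\sigma)$ is apart from $Nb(\sigma)$.

If $\sigma=R\ne\emptyset$, these two sets cover the connected set $\tau$. So $C'=\emptyset$ and $nb(R)=C$, and (7) gives (8).

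Conversely, (8) gives $\sigma\perp p\mid Q\cup nb(\sigma)\cup C'$, and (C2) gives $\sigma\perp C'\mid Q\cup nb(\sigma)\cup p$. Intersection yields (7). The two forms therefore generate the same graphoid.

Now suppose that $p\to u-x-v$ is an obstruction. Then (7) requires $v\perp p\mid Q\cup nb(v)$, while the obstruction is an open route given $Q\cup nb(v)$. A faithful distribution thus satisfies the block form and violates the neighbour form. ∎

## 7. The Neighbour Form Is Hard to Read

Given a class of distributions, the *reading problem* asks, for a CG $G$ and disjoint sets $A,B,Z$, whether $A\perp B\mid Z$ holds in every member of the class that satisfies the neighbour form of $G$.

We first need a supply of such distributions. The next lemma uses additive secret sharing (Benaloh and Leichter, 1990) on a family of connected sets, no two of which are apart. Seymour and Thomas (1993) introduced such families, now called brambles.

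**Lemma 3.** *Let $G$ have components $\{p\}$ and $\tau$, and a single arrow $p\to u$. Let $U_1,\dots,U_r$ be nonempty connected subsets of $\tau$, no two of them apart. Assume that*

(∗) *for every $\sigma\subseteq\tau\setminus u$, the first $U_k$ contained in $Nb(\sigma)$, if there is one, is disjoint from $\sigma$.*

*Then there is a positive discrete distribution that satisfies the neighbour form and in which, for $S\subseteq\tau$, we have $S\perp p$ exactly when $S$ contains no $U_k$.*

*Proof.* Let $X_p=s_0$ be a fair bit. Obtain $s_k$ from $s_{k-1}$ by an independent flip of probability $1/4$. Independently for each $k$, give one bit to every node of $U_k$, uniformly subject to these bits having sum $s_k$ modulo 2. Let $X_v$ consist of the bits given to $v$ and one extra fair bit. Every joint value has positive probability.

Fix $S\subseteq\tau$. If $U_k\not\subseteq S$, then the bits of round $k$ held by $S$ are uniform whatever the value of $s_k$. Call these bits, and the extra ones, *loose* in $S$. The loose bits are independent fair bits, and they are independent of $X_p$ and the other bits of $S$ taken together. The other bits determine the $s_k$ with $U_k\subseteq S$, and depend on $s_0$ only through them.

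Since $s_0,s_1,\dots$ is a Markov chain, the law of $X_p$ given $X_S$ is the law of $s_0$ given $s_k$, for the first $U_k\subseteq S$. It is uniform if there is no such set. Each $s_k$ is correlated with $s_0$, so the last claim of the lemma follows.

Condition (C1) is void. For (C2), let $S$ and $S'$ be apart. Each $U_k\subseteq SS'$ lies within $S$ or within $S'$, because it is connected. All such sets lie on the same side, say $S$, because no two are apart. Then every bit of $S'$ is loose in $SS'$, and $S\perp S'\mid p$.

Condition (C3) is void if $u\in\sigma$. Otherwise, (∗) shows that the law of $X_p$ given $X_{Nb(\sigma)}$ depends on $X_{nb(\sigma)}$ only. ∎

**Theorem 5.** *The reading problem is NP-hard for positive discrete distributions, and for all positive distributions. This remains true for CGs with a single arrow.*

*Proof.* Take a formula with variables $x_1,\dots,x_n$ and clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$ for $1\le j\le m$. Build a CG as follows, creating each node when it is first named.

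1. Add $p\to u$, $u-w$, $u-r_1$ and $u-r_2$.
2. Add $w-t_1$, $w-t_2$ and $t_1-t_2$.
3. Add $t_1-r_1-e_1-t_2$ and $t_2-r_2-e_2-t_1$.
4. Add $r_1-o-r_2$, $e_1-a-e_2$ and $a-d_0-w$.
5. For each variable $x_i$, add $d_0-d_i-w$ and $y_{x_i}-d_i-y_{\neg x_i}$.
6. For each clause $j$, add $e_1-f_{j1}-f_{j2}-f_{j3}-e_2$.
7. For each $j$ and $k$, add $w-f_{jk}-y_{\neg\ell_{jk}}$.

All nodes other than $p$ form one component $\tau$. Let $F$ be the set of the nodes $f_{jk}$, let $\Delta=\{d_0,\dots,d_n\}$, and let $Y=\{e_1,e_2,a\}\cup\Delta$. We show that

$$Y\perp p\mid r_1r_2\tag{9}$$

is implied if and only if the formula is satisfiable.

First, suppose that it is satisfiable. We derive (9) by the graphoid rules, using two observations about subsets of $\tau$.

(i) If $Q$ is apart from $u$, then $Q\perp p$. Indeed, (C2) gives $Q\perp u\mid p$, and (C3) for $\tau\setminus u$ gives $Q\perp p\mid u$. Now apply intersection.

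(ii) If $A\perp p\mid B$ and $AB$ is apart from $C$, then $A\perp p\mid BC$. Indeed, (C2) gives $A\perp C\mid pB$. Now apply contraction.

Let $\sigma_1$ consist of $e_1$ and all the nodes $y_\ell$. Then $nb(\sigma_1)=r_1\cup Q$, where $Q=\{t_2,a,d_1,\dots,d_n\}\cup F$. The set $Q$ is apart from $u$ and from $r_1$, so $Q\perp p\mid r_1$ by (i) and (ii). Contraction with (C3) for $\sigma_1$ gives $\sigma_1Q\perp p\mid r_1$. Together with the symmetric argument, this shows

$$e_1F\perp p\mid r_1\qquad\text{and}\qquad e_2F\perp p\mid r_2.\tag{10}$$

Fix a satisfying assignment. Let $\sigma$ consist of $a$, $o$ and the nodes $y_\ell$ with $\ell$ true. Then

$$nb(\sigma)=\{r_1,r_2,e_1,e_2\}\cup\Delta\cup F^*,\qquad F^*=\{f_{jk}:\ell_{jk}\text{ is false}\}.$$

Let $F_1$ be the set of nodes of $F^*$ that precede the first true literal of their clause, and let $F_2=F^*\setminus F_1$. Every clause has a true literal, so the sets $r_1e_1F_1$, $r_2e_2F_2$ and $\Delta$ are pairwise apart. They partition $nb(\sigma)$.

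By (10), (i) and (ii), each of $e_1F_1$, $e_2F_2$ and $\Delta$ is independent of $p$ given the rest of $nb(\sigma)$. Intersection gives $nb(\sigma)\setminus r_1r_2\perp p\mid r_1r_2$. Contraction with (C3) for $\sigma$ gives $Nb(\sigma)\setminus r_1r_2\perp p\mid r_1r_2$, which includes (9).

Second, suppose that the formula is unsatisfiable. We apply Lemma 3 to the list

$$U_1=\{u\},\quad U_2=\{w\},\quad U_3=\{r_1,t_1\},\quad U_4=\{r_2,t_2\},$$

$$U_{4+j}=\{r_1,e_1,f_{j1},f_{j2},f_{j3},e_2,r_2\}\ \ (1\le j\le m),\qquad U_{m+5}=Y\cup\{r_1,r_2\}.$$

Each set is connected. Both $u$ and $w$ have a neighbour in every later set, $U_3$ and $U_4$ are joined by $t_1-t_2$, and all other pairs intersect. So no two sets are apart.

To verify (∗), let $u\notin\sigma$ and let $U_k$ be the first set contained in $Nb(\sigma)$. The case $k=1$ is immediate.

- If $k\ge2$, then $u\notin Nb(\sigma)$. So $\sigma$ avoids $w,r_1,r_2$. This settles $k=2$.
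- If $k\ge3$, then $w\notin Nb(\sigma)$. So $\sigma$ also avoids $t_1,t_2,\Delta,F$. This settles $k=3,4$.
- If $k\ge5$, then $r_1,r_2\in Nb(\sigma)$, and hence $t_1,t_2\notin Nb(\sigma)$. So $\sigma$ also avoids $e_1,e_2$. This settles $5\le k\le m+4$.
- If $k=m+5$, then each $d_i$ with $i\ge1$ has a neighbour in $\sigma$, which must be $y_{x_i}$ or $y_{\neg x_i}$. Choose one for each $i$, and make the chosen literals true. This assignment falsifies some clause $j$. Then $f_{j1},f_{j2},f_{j3}\in Nb(\sigma)$, so $U_{4+j}\subseteq Nb(\sigma)$. This contradicts the choice of $k$.

In the distribution of Lemma 3, $r_1r_2$ is independent of $p$, while $Yr_1r_2$ is not. By contraction, (9) fails. ∎

The distribution just built has large state spaces. Gaussian and binary variables are hard for another reason: the neighbour form can force a choice between two dependencies. The next reduction follows the pattern of paths with forbidden pairs (Gabow et al., 1976).

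**Theorem 6.** *The reading problem is coNP-hard for regular Gaussian distributions, and for positive binary distributions.*

*Proof.* Take a formula with $m$ clauses of three literals. For each pair formed by a positive and a negative occurrence of the same variable, create a *gadget* on six new nodes:

$$p\to u\leftarrow q,\qquad u-v,\qquad w-v-w'.$$

Assign the *channel* $(p,q)$ to the positive occurrence, and the channel $(w,w')$ to the negative one.

Add nodes $c_0,\dots,c_m$. Suppose that an occurrence in clause $j$ has the channels $(\alpha_1,\beta_1),\dots,(\alpha_r,\beta_r)$. Give a new common child, called a *selection node*, to each of the pairs

$$(c_{j-1},\alpha_1),\ (\beta_1,\alpha_2),\ \dots,\ (\beta_r,c_j).$$

If $r=0$, the only pair is $(c_{j-1},c_j)$. Let $Z$ consist of the selection nodes and the nodes $v$ of the gadgets. We show that $c_0\perp c_m\mid Z$ is implied if and only if the formula is unsatisfiable.

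First, suppose that it is unsatisfiable, and take a distribution of either class that satisfies the neighbour form. In each gadget, (C1) gives $p\perp q$. Conditions (C2) and (C3) give

$$ww'\perp u\mid pq,\qquad w\perp w'\mid pq,\qquad ww'\perp pq\mid u,\qquad ww'\perp pq\mid v.$$

Intersection yields $ww'\perp pq$, and then contraction yields $w\perp w'$.

Since $ww'$ and $pq$ are independent both marginally and given $v$, one of them is independent of $v$. In the Gaussian case, this is because the outer product $\Sigma_{pq,v}\Sigma_{v,ww'}$ vanishes. In the binary case, it is because

$$\big(f(x_{pq}\mid X_v=0)-f(x_{pq}\mid X_v=1)\big)\big(f(x_{ww'}\mid X_v=0)-f(x_{ww'}\mid X_v=1)\big)=0$$

for all $x_{pq}$ and $x_{ww'}$. Hence $p\perp q\mid v$ or $w\perp w'\mid v$. Call a channel *dead* if its nodes are independent given $v$. Every gadget has a dead channel.

If each clause had an occurrence without dead channels, no two of these occurrences would be complementary, and the formula would be satisfiable. So in some clause $j$, all three occurrences have a dead channel.

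By (C1), and (C3) for the selection nodes, the joint density is the product of the marginals of the gadgets, the marginals of $c_0,\dots,c_m$, and the density of each selection node given its two parents. Integrate out the nodes $u$ and fix $X_Z$. Since $ww'\perp pq\mid v$, what remains is a product of factors, each of which involves a single node, a channel that is not dead, or the two parents of a selection node. No chain of such factors crosses clause $j$. Therefore $c_0\perp c_m\mid Z$.

Second, suppose that the formula is satisfiable. Fix a satisfying assignment, choose a true occurrence in each clause, and call its channels and selection nodes *active*. No gadget has two active channels. Define the variables as follows.

- An active selection node is the sum of its parents plus noise.
- If $(p,q)$ is active, then $u$ is $p+q$ plus noise, and $v$ is $u$ plus noise.
- If $(w,w')$ is active, then $v$ is $w+w'$ plus noise.
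- All other nodes are independent sources.

In the Gaussian case, sources and noises are independent standard normal variables. In the binary case, sums are modulo 2, sources are fair bits, and noises equal 1 with probability $1/4$. The distribution is positive and satisfies (C1).

In each gadget, $u,w,w'$ are mutually independent given $pq$, which gives (C2). If $(p,q)$ is inactive, then $uvww'\perp pq$, which gives (C3). If it is active, then $vww'\perp pq\mid u$ covers the sets $\sigma$ that contain $v$ but not $u$. The subsets of $ww'$ are independent of the rest of the gadget, and (C3) is void when $u\in\sigma$. The singleton components satisfy (C2) and (C3) by construction. So the neighbour form holds.

The active part is a sequence of independent sources $c_0=y_0,y_1,\dots,y_k=c_m$. The set $Z$ contains one noisy observation of each sum $y_{i-1}+y_i$, and its other members are independent of the active part. In the Gaussian case, the precision matrix of the $y_i$ given $X_Z$ is tridiagonal with nonzero entries next to the diagonal. So the corner entry of its inverse is nonzero. In the binary case, given $X_Z$, the sums $y_{i-1}+y_i$ are independent and biased. So $c_0+c_m$ is biased, while $c_0$ is uniform. In both cases, $c_0$ and $c_m$ are dependent given $Z$. ∎

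Our second main result is immediate from Theorems 5 and 6.

**Corollary 3.** *Unless P = NP, no polynomial-time criterion is sound and complete for the type III property of Drton (2009). This holds for each of the classes of positive, positive discrete, positive binary and regular Gaussian distributions.*

For the first two classes, Theorem 5 excludes more. Unless NP = coNP, there is not even a criterion that certifies every failure of separation by a witness of polynomial size that is checkable in polynomial time, such as an open route.

## 8. Conclusions

For positive distributions, we have determined whether type III CGs admit an efficient separation criterion. In the block form they do. That form now has a route criterion, an equivalent moralization criterion, faithful Gaussian and discrete distributions, and a polynomial-time test of Markov equivalence. The neighbour form shares these properties on CGs without obstructions, and in general it has no polynomial-time criterion unless P = NP. The block form is therefore the better suited to reasoning and learning.

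Three questions remain open. Theorem 3 lets the state spaces grow with the graph, and we do not know whether the criterion is complete for binary variables. Our soundness proof uses intersection, so it does not cover arbitrary distributions with zeros. Finally, Theorems 5 and 6 are lower bounds, and we have not determined the exact complexity of the reading problem.
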